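# Tight Bounds for One-Point Zeroth-Order Optimization of Large Finite Sums under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a local error bound with exponent θ, Yu, King, Lyu and Yang solve stochastic zeroth-order convex problems with $\widetilde O(d^2/\epsilon^{4-2\theta})$ one-point evaluations. We study how far this can be improved when the objective is an average of $n$ bounded convex Lipschitz functions, and each query returns the exact value and the index of one randomly drawn function. For θ = 1, a fixed condition number of at least 16, small ε, $d\ge\max\{3,\log\log(1/\epsilon)\}$ and $n\ge d\log^6(1/\epsilon)$, we prove that the minimax number of queries is

$$\Theta\Big(\sqrt{nd}\,\log\Big(1+\frac{\epsilon^{-2}}{1+\sqrt{n/d^3}}\Big)\Big).$$

In this range, the rate $d^2/\epsilon^2$ is optimal only when $n\gtrsim d^3/\epsilon^4$. For smaller sums convergence becomes linear, and each halving of the error costs $\sqrt{nd}$ queries. The upper bound also holds without indices if the functions differ almost everywhere and the probing radius is small enough. For every θ ∈ (0,1] in fixed dimension, we obtain bounds that match up to logarithmic factors.

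## 1 Introduction

We study the problem

$$\min_{x\in\Omega} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\Omega\subset\mathbb R^d$ is compact and convex and each component $f_i$ is convex and Lipschitz. An algorithm submits a point $x$ and receives $f_I(x)$ for a fresh uniform index $I$. It can neither choose the index nor ask for it again. This is one-point evaluation (OPE). With two-point evaluation (TPE), the same component is evaluated at two points.

[Yu *et al.*, 2018] accelerated both settings under a local error bound (LEB) with exponent θ. At θ = 1, their TPE method converges linearly, whereas their OPE method needs $\widetilde O(d^2/\epsilon^2)$ queries. They compare the latter with lower bounds for general noise. However, their regression examples and their recommendation experiment have the form (1). In a finite sum the same index is eventually drawn twice, and such a *collision* is an accidental two-point evaluation. We ask how much these collisions are worth.

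**Our Contributions.** The main result is a lower bound for θ = 1 that holds for all randomized algorithms, even if the drawn indices are revealed. A simple algorithm matches it up to a constant, jointly in $n$, $d$ and ε, under the conditions in Table 1.

The answer is larger than a count of collisions suggests. Since $T$ queries produce about $T^2/n$ collisions, one might hope to collect $d\log(1/\epsilon)$ useful pairs with $\sqrt{nd\log(1/\epsilon)}$ queries. We show that a collision is only as informative as the *earlier* of its two queries allows. By Hardy's inequality, the Fisher information $J$ about the minimizer then obeys a discrete form of $J''\lesssim J/(nd)$, which moves the logarithm outside the square root.

For general θ and fixed $d$, we show that the LEB gives the rate $\sqrt n/\epsilon^{1-\theta}$, up to logarithms, in the window $\epsilon^{-(2-2\theta)}\lesssim n\lesssim\epsilon^{-(2+2\theta)}$.

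Table 1: OPE complexity for small ε, with the Lipschitz, LEB and range constants fixed and $\Lambda=\log(1/\epsilon)$. The lower bounds need the condition number and $n$ to be large enough, as specified in Section 3.

| source | assumptions | queries |
|---|---|---|
| [Yu *et al.*, 2018] | θ ∈ (0,1], general noise | $\widetilde O(d^2/\epsilon^{4-2\theta})$ |
| Corollary 1 | θ = 1, indices seen, $d\ge\max\{3,\log\Lambda\}$, $n\ge d\Lambda^6$ | $\Theta\big(\sqrt{nd}\log\big(1+\frac{\epsilon^{-2}}{1+\sqrt{n/d^3}}\big)\big)$ |
| Theorem 2 | θ = 1, indices hidden, $d\ge\log\Lambda$ | $O((n\log(2n\Lambda)+d^2)\Lambda)$ |
| Theorem 3 | θ ∈ (0,1], indices seen, $d$ fixed | $\widetilde\Theta(\min\{n,\sqrt n/\epsilon^{1-\theta},1/\epsilon^2\})$ |

**Related Work.** For OPE with fresh noise, [Shamir, 2013] proved a lower bound of order $d^2/\epsilon^2$. [Ramdas and Singh, 2012] showed that growth conditions with θ < 1 do not improve the factor $1/\epsilon^2$. For general Lipschitz convex functions, [Rajaraman and Han, 2026] raised the lower bound to $\min\{d^{5/2}/\epsilon^2,d^2/\epsilon^4\}$. Optimal TPE rates appear in [Duchi *et al.*, 2015; Shamir, 2017], and lower bounds for exact values of a single function in [Zhang *et al.*, 2026]. None of these bounds describes the dependence on $n$.

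Finite-sum lower bounds such as [Woodworth and Srebro, 2016] let the algorithm choose the index and see gradients. The closest work is [Arjevani *et al.*, 2020], which exploits finiteness to converge linearly with random, hidden indices. Its oracle returns gradients of the drawn component at several points, so it needs no collisions. Residual feedback [Zhang *et al.*, 2022; Ye and Chang, 2025] subtracts the preceding reply, which in (1) usually comes from another component.

Our algorithm stores one value per index, in the spirit of [Defazio *et al.*, 2014], and uses the geometric steps of [Goffin, 1977]. Tracking Bayesian Fisher information goes back to the van Trees inequality [Gill and Levit, 1995]. [Rajaraman and Han, 2026] convert it into anti-concentration by a Sobolev inequality, and Lemma 3 below plays a similar role.

## 2 Notations and Preliminaries

Norms are Euclidean for vectors and spectral for matrices, unless marked as Frobenius. The letters $a$ and $C$ denote positive universal constants that may change between occurrences. Let $f_*$ be the optimal value and $\Omega_*$ the optimal set.

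**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and $|f_i|\le B$ on Ω. The LEB condition $\operatorname{dist}(x,\Omega_*)\le c(f(x)-f_*)^\theta$ holds on Ω.*

Queries may lie anywhere in $\mathbb R^d$, and replies are exact. An *unlabelled* query returns $f_I(x)$, and a *labelled* query returns $(I,f_I(x))$. Algorithms know Ω and all parameters. Let $N(\epsilon)$ be the least number of labelled queries that suffices, on every problem satisfying Assumption 1, to find $\hat x\in\Omega$ with $f(\hat x)-f_*\le\epsilon$ with probability at least 3/4. Lower bounds on $N$ also apply to unlabelled queries.

A sum is *tie-free* if $\{x:f_i(x)=f_j(x)\}$ has measure zero for all $i\ne j$. For example, absolute-loss regression is tie-free if no two data points agree up to sign.

### 2.1 Gradient Estimators

Let $\hat f_i(x)$ be the average of $f_i$ over the ball of radius δ around $x$, and define $\hat f$ likewise. Then $\hat f$ is convex and $G$-Lipschitz, and $f\le\hat f\le f+G\delta$. For $u$ uniform on the unit sphere, $\nabla\hat f_i(x)=(d/\delta)\mathbb E[f_i(x+\delta u)u]$ [Flaxman *et al.*, 2005].

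An estimator $\hat g$ has *precision $M$* if, for all unit vectors $w$ and all $\tau\in(0,1]$,

$$\Pr\big(|\langle\hat g-\nabla\hat f(x),w\rangle|>\tau G\big)\le4e^{-a\tau^2M}.$$

Let $p\le1/2$ and $M\ge C(d+\tau^{-2}\log(1/p))$. A union bound over a 1/2-net of size $5^d$ shows that, for any fixed $w$, with probability at least $1-p$,

$$\|\hat g\|\le2G,\qquad|\langle\hat g-\nabla\hat f(x),w\rangle|\le\tau G\|w\|.\tag{2}$$

The next two lemmas are proved in the appendix.

**Lemma 1.** *For any $x$ and δ > 0, precision $M$ can be obtained from $O(\sqrt{nM}+M)$ labelled queries in expectation. All queries are at distance δ from $x$, and labels are only tested for equality.*

**Lemma 2.** *Suppose that $|Y|\le V$ and $(d/\delta)\mathbb E[Yu]=\nabla\hat f(x)$. The average of $M\lceil dV^2/(G\delta)^2\rceil$ independent copies of $(d/\delta)Yu$ has precision $M$.*

### 2.2 Fisher Information

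Let a parameter $z\in\mathbb R^d$ and data $Y$ have joint density $p(z,y)$. Assume that $p(\cdot,y)$ is Lipschitz and compactly supported for almost every $y$. Define $J=\mathbb E\|\nabla_z\log p(z,Y)\|^2$.

**Lemma 3 (Hardy's inequality).** *If $S$ is an affine subspace determined by $Y$, of codimension at least $k\ge3$, then $\mathbb E[\operatorname{dist}(z,S)^{-2}]\le J/(k-2)^2$.*

*Proof.* Fix $y$ and let $w=z-\Pi_Sz$. Then $\operatorname{div}(w/\|w\|^2)=(\operatorname{codim}S-2)/\|w\|^2$, which is locally integrable. Integration by parts and Cauchy–Schwarz give

$$(k-2)\int\frac p{\|w\|^2}\le\int\frac{\|\nabla p\|}{\|w\|}\le\Big(\int_{p>0}\frac{\|\nabla p\|^2}p\Big)^{1/2}\Big(\int\frac p{\|w\|^2}\Big)^{1/2}.$$

Rearrange and integrate over $y$. □

We also use the chain rule. If a new observation has conditional density $k(\cdot\mid z,Y)$ and its score $\nabla_z\log k$ has conditional mean zero, then $J$ increases by $\mathbb E\|\nabla_z\log k\|^2$.

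## 3 Lower Bounds and a Matching Algorithm

For θ = 1, the condition number is $\kappa=Gc$. Write

$$\Lambda=\log\frac B\epsilon,\qquad\Phi=\sqrt{nd}\,\log\Big(1+\frac{(B/\epsilon)^2}{1+\sqrt{n/d^3}}\Big).$$

**Theorem 1 (Lower bound for θ = 1).** *There is a universal $a\in(0,1)$ such that, if $d\ge3$, $\kappa\ge16$, $n\ge5\kappa^2$ and $\epsilon\le aB/\kappa$, then*

$$N(\epsilon)\ge a\min\Big\{\kappa\sqrt{nd}\,\log\Big(1+\frac{(B/\epsilon)^2}{\kappa^2+\kappa\sqrt{n/d^3}}\Big),\ (n^2d)^{1/3}\Big\}.$$

*The bound holds already for tie-free sums on a Euclidean ball.*

**Algorithm 1** (θ = 1)

1. Choose any $x_0\in\Omega$. Set $r_t=2cB(1-\frac1{8\kappa^2})^{t/2}$, and let $K$ be the first index with $Gr_K\le\epsilon$.
2. For $t=0,\dots,K-1$:
   - Compute $\hat g_t$ at $x_t$ with radius $\delta_t=r_t/(8\kappa)$ and precision $M=\lceil C(d+\kappa^2\log(2K))\rceil$. Use the cheaper of Lemma 1 and Lemma 2, the latter with $Y=f_I(x_t+\delta_tu)$.
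   - Set $x_{t+1}=\Pi_\Omega[x_t-r_t\hat g_t/(8\kappa G)]$.
3. Return $x_K$.

**Theorem 2 (Upper bounds for θ = 1).** *Let $\kappa\ge1$, $\epsilon\le B/3$ and $\bar d=d+\log\Lambda$. The following hold with success probability at least 3/4 and with constants polynomial in κ.*

- *R-I: $O((\sqrt{n\bar d}+\bar d)\Lambda)$ labelled queries suffice. If $n\ge d\ge\log\Lambda$, then $O(\Phi)$ suffice.*
- *R-II: For a tie-free sum, R-I holds with unlabelled queries whenever a radius parameter is below a positive threshold that depends on the instance. The query bound does not depend on this parameter.*
- *R-III: For every sum, $O((n\log(2n\Lambda)+d\bar d)\Lambda)$ unlabelled queries suffice.*

**Corollary 1.** *Under the conditions of Theorem 1, if also $d\ge\log\Lambda$ and $n\ge d\Lambda^6$, then $N(\epsilon)=\Theta(\Phi)$, with constants depending only on κ.*

This follows because $n\ge d\Lambda^6$ gives $(n^2d)^{1/3}\ge\sqrt{nd}\,\Lambda\ge\Phi/3$.

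**Remark 1:** If $n\ge d^3(B/\epsilon)^4$, then $\Phi\asymp d^2B^2/\epsilon^2$, so the OPE bound of [Yu *et al.*, 2018] is optimal up to logarithms. Below this threshold, $\Phi$ grows only logarithmically in $1/\epsilon$. In particular, $\Phi\asymp\sqrt{nd}\log(B/\epsilon)$ for $n\le d^3$.

**Theorem 3 (All exponents).** *Let $\theta\in(0,1]$ and $\kappa_\epsilon=Gc/\epsilon^{1-\theta}$. If $n\ge1024$ and $32\le\kappa_\epsilon\le B/\epsilon$, then*

$$N(\epsilon)=\widetilde\Theta\big(\min\{n,\ \sqrt n\,\kappa_\epsilon,\ B^2/\epsilon^2\}\big).$$

*The lower bound hides a universal constant. The upper bound hides a factor depending on $d$ and a polylogarithm of $nB/\epsilon$.*

**Lower Bound Analysis.** We prove Theorem 1 here and the other two theorems in the appendix.

**Step 1: The instances.** Rescale the variable and the values so that $G=2$ and $B=4$. This preserves κ and $B/\epsilon$. Let Ω be the unit ball, $\nu=8/\kappa\le1/2$ and $\ell=100d$. Draw the following independently:

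- $z,g_1,\dots,g_n\in\mathbb R^d$, with density proportional to $(1-\|\cdot\|^2)_+^d$;
- $b_1,\dots,b_n\in\mathbb R$, with density proportional to $(1-b^2)_+^2$;
- $A_1,\dots,A_n\in\mathbb R^{\ell\times d}$, with independent $\mathcal N(0,1/\ell)$ entries.

Let $s_g$ and $s_b$ be the gradients of the first two log-densities. Since $\|g\|^2\sim\mathrm{Beta}(d/2,d+1)$, direct integration gives

$$\mathbb E\|s_g\|^2=\frac{3d^3}{d-1}\le5d^2,\qquad\mathbb Es_b^2=10.\tag{3}$$

Call $A_i$ *good* if its singular values lie in $[1/2,2]$. The singular values lie within $\sqrt{d/\ell}+t$ of 1 with probability at least $1-2e^{-\ell t^2/2}$ [Davidson and Szarek, 2001]. Hence $A_i$ is good with probability at least $1-2e^{-8d}$. Set $h_i(w)=\|A_iw\|$ if $A_i$ is good and $h_i(w)=\|w\|$ otherwise. Define

$$f_i(x)=\nu h_i(x-z)+\langle g_i,x\rangle+b_i.$$

The offset $b_i$ masks the first visit to a component, the slope $g_i$ masks the second, and the shape $A_i$ masks later ones.

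Each $f_i$ is convex, 2-Lipschitz and bounded by 4 on Ω. The sum is almost surely tie-free, because $f_i-f_j$ is analytic and not identically zero on $\mathbb R^d\setminus\{z\}$. By Markov's inequality, $\|\frac1n\sum_ig_i\|\le\nu/4$ except with probability $16/(n\nu^2)\le1/20$. In that case $f(x)-f(z)\ge\nu\|x-z\|/4$, so Assumption 1 holds with $c=\kappa/2$. A successful algorithm with $T$ queries therefore satisfies

$$\Pr(\|\hat x-z\|\le\kappa\epsilon/2)\ge0.7.\tag{4}$$

The inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ gives, for nonzero $w,w'$,

$$\|\nabla h_i(w)\|\le2,\qquad\|\nabla h_i(w)-\nabla h_i(w')\|\le16\|w-w'\|/\|w\|.\tag{5}$$

**Step 2: An auxiliary experiment.** Assume $T^3\le n^2d/10$, since otherwise the theorem holds. Let $W$ count the triples of times that share a label. Then $\mathbb EW\le T^3/(6n^2)$, so $W\le d/6$ with probability at least 0.9.

Condition on the algorithm's random seed and on a label sequence with $W\le d/6$. Both are independent of the instance. Call a label *heavy* if it occurs at least three times, and *light* otherwise. Let $m_t$ be the number of visits to $I_t$ up to and including time $t$. For $m\ge3$ we have $m\le3\binom m3$ and $m(m+1)/2\le6\binom m3$. Thus

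$$m_t\le d/2\ \text{ at heavy times},\qquad\sum_{t\text{ heavy}}m_t\le d,\tag{6}$$

and heavy labels exist only if $d\ge6$.

Condition also on $A_i$ for light labels and on $(g_i,b_i)$ for heavy labels. The auxiliary experiment records the following.

- At a light query $x$, it records $f_i(x)$ and passes it to the algorithm.
- At a heavy query $x$, it records the vector $A_i(x-z)$ and passes $\nu\|A_i(x-z)\|+\langle g_i,x\rangle+b_i$ to the algorithm.

Before each repeat visit to a heavy label, it also runs a test. Write $A=A_i$. Let $S=x^1+E$ be the affine hull of the earlier queries to this label, where $x^1$ is the first, and let $P$ be the orthogonal projector onto $E$. The record determines $AP$ and $y^1=A(x^1-z)$. For a fixed record, define functions of $z$ by

$$w=(I-P)(x^1-z),\qquad v=y^1-AP(x^1-z),\qquad\rho=\|v\|/\|w\|.$$

At the true $z$ we have $v=Aw$. If $\|AP\|>2$, the experiment stops. Otherwise it stops with probability $\sin^2\varphi$, where $\varphi=\frac\pi2\min\{1,(\rho-2)_+\}$. The outcome is recorded. After a stop nothing more is recorded, and the output is 0.

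If all heavy matrices are good, there is no stop and the algorithm receives its true replies. This fails with probability at most $(d/3)e^{-8d}<0.1$. By (4), the auxiliary experiment satisfies

$$\Pr(W\le d/6,\ \|\hat x-z\|\le\kappa\epsilon/2)\ge1/2.\tag{7}$$

**Step 3: Information gained by one query.** Under the conditioning above, let $J_t$ be the Fisher information of $z$ and the record up to time $t$. By (3), $J_0\le5d^2$. We claim that

$$J_t-J_{t-1}\le\begin{cases}C\nu^2&\text{at the first visit to a light label},\\ C\nu^2(1+J_{s-1}/d)&\text{at the second, if the first was at time }s,\\ Cm_tJ_{t-1}/d&\text{at a visit to a heavy label}.\end{cases}\tag{8}$$

Queries are functions of the record. Hence, given $z$ and the record, the hidden variables of a label have their prior law conditioned on that label's earlier replies. We drop the index $i$.

*First light visit.* For a query $x$ with reply $y$, put $\xi=y-\nu h(x-z)=\langle g,x\rangle+b$. The derivative of the log-density of ξ is $\mathbb E[s_b\mid\xi]$, and $\|\nabla_z\xi\|\le2\nu$. The increment is at most $40\nu^2$.

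*Second light visit.* Let the new query be $x'$, with reply $y'$. If $x'=x$, nothing is learned. Otherwise put $u=(x'-x)/\|x'-x\|$, $r=\|x-z\|$ and

$$\zeta=\frac{y'-y-\nu h(x'-z)+\nu h(x-z)}{\|x'-x\|}=\langle g,u\rangle.$$

By (5), $\|\nabla_z\zeta\|\le16\nu/r$. This bound involves only the earlier query.

For fixed $x$ and $u$, let $q$ be the joint density of $(\xi,\zeta)$. Write $g=\zeta u+g^\perp$ and $b=\xi-\langle g,x\rangle$, and integrate over $g^\perp$. Differentiating gives

$$\partial_\xi\log q=\mathbb E[s_b\mid\xi,\zeta],\qquad\partial_\zeta\log q=\mathbb E[\langle u,s_g\rangle-\langle u,x\rangle s_b\mid\xi,\zeta].$$

The score of the new reply is $\nabla_z\log q$ minus its conditional mean. Since $\|x\|\le1+r$, its second moment given $z$ and the past is at most

$$C\nu^2\Big((1+r^{-2})\,\mathbb E[s_b^2\mid\xi]+r^{-2}\|H(\xi)\|\Big),\qquad H(\xi)=\mathbb E[s_gs_g^\top\mid\xi].$$

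This no longer depends on the adaptively chosen $u$.

The matrix $H(\xi)$ commutes with every orthogonal map that fixes $x$. So $\|H(\xi)\|\le e^\top H(\xi)e+e'^\top H(\xi)e'$ for fixed unit vectors $e$ along $x$ and $e'\perp x$ (any unit vectors if $x=0$). Given $z$ and the record before time $s$, the pair $(g,b)$ has its prior law. By (3), the conditional mean of $\|H(\xi)\|$ is therefore at most $10d$, and the increment is at most $C\nu^2(1+d\,\mathbb Er^{-2})$. The point $x$ is determined at time $s-1$, so Lemma 3 gives $\mathbb Er^{-2}\le9J_{s-1}/d^2$.

*First heavy visit.* The observation is $\mathcal N(0,\|x-z\|^2I/\ell)$. The increment is $2\ell\,\mathbb E\|x-z\|^{-2}\le CJ_{t-1}/d$.

*Later heavy visits.* Let $S'$ be the affine hull of $S$ and the new query. Given $z$ and the past, the information in the test is

$$4\|\nabla_z\varphi\|^2\le\pi^2\,\frac{\|AP\|^2+\rho^2}{\|w\|^2}\,\mathbf 1\{\rho\le3\}\le\frac C{\operatorname{dist}(z,S')^2}.$$

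If the experiment continues, then $\|AP\|\le2$ and $\rho\le3$. If $S'=S$, the reply is already determined. Otherwise $S'=S+\mathbb Ru$ for a unit vector $u\perp E$, and observing the reply is equivalent to observing $Au$.

Given $z$ and the past, $A$ is known on $E+\mathbb Rw$ and is a fresh Gaussian matrix on the orthogonal complement. Hence

$$Au\sim\mathcal N\big(\beta v,\,(1-\gamma^2)I/\ell\big),\qquad\gamma=\frac{\langle u,w\rangle}{\|w\|},\quad\beta=\frac\gamma{\|w\|}.$$

Here β and γ depend only on $(I-P)z$, and $v$ depends only on $Pz$. Moreover,

$$\|\nabla\beta\|^2=\|w\|^{-4},\qquad\|\nabla\gamma\|^2=\frac{1-\gamma^2}{\|w\|^2},\qquad\operatorname{dist}(z,S')^2=(1-\gamma^2)\|w\|^2.$$

The information in this Gaussian observation is therefore

$$\frac{\ell\|\nabla(\beta v)\|_F^2}{1-\gamma^2}+\frac\ell2\|\nabla\log(1-\gamma^2)\|^2=\frac{\ell(\rho^2+\gamma^2\|AP\|_F^2+2\gamma^2)}{\operatorname{dist}(z,S')^2}\le\frac{Cdm_t}{\operatorname{dist}(z,S')^2}.$$

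The subspace $S'$ is determined at time $t-1$, and (6) gives $\operatorname{codim}S'-2\ge d/2-1\ge d/3$. Lemma 3 yields the last case of (8).

*Regularity.* The joint density is the prior of $z$ times one likelihood per label. For a light label, the likelihood is a compactly supported $C^1$ density composed with a Lipschitz function of $z$. The first heavy factor extends smoothly by zero to $z=x^1$, because $y^1\ne0$ almost surely.

At later heavy visits, $y^1\notin\operatorname{range}(AP)$ almost surely. Thus $\rho>3$ near $S$, and the test probabilities are constant there, with survival probability zero. Also $Au\notin\operatorname{span}(y^1,\operatorname{range}(AP))$ almost surely, so the Gaussian factor and its derivatives tend to zero at $S'\setminus S$. The joint density is therefore Lipschitz in $z$. For almost every $z$, each conditional density can be differentiated under the integral, so the scores have conditional mean zero. This justifies the uses of Lemma 3 and the chain rule.

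**Step 4: A second-order recursion.** Let $\alpha=C\nu^2$, with $C$ from (8). For every label sequence define

$$U_0=5d^2,\qquad U_t=U_{t-1}+\alpha+\frac\alpha d\sum_{s=1}^{t-1}\mathbf 1\{I_s=I_t\}U_{s-1}.$$

When $W\le d/6$, induction using (8), followed by (6), gives

$$J_T\le U_T\prod_{t\text{ heavy}}(1+Cm_t/d)\le e^CU_T.$$

Now average $U_t$ over all label sequences. The event $I_s=I_t$ has probability $1/n$ and is independent of $U_{s-1}$. With $u_t=\mathbb EU_t$ and $\lambda^2=\alpha/(nd)$, we get

$$u_t-u_{t-1}=\alpha+\lambda^2\sum_{s=0}^{t-2}u_s.$$

The function $F(t)=u_0\cosh\lambda t+(\alpha/\lambda)\sinh\lambda t$ is increasing and convex for $t\ge0$, and $F'(t)=\alpha+\lambda^2\int_0^tF$. Hence $F(t)-F(t-1)\ge\alpha+\lambda^2\sum_{s=0}^{t-2}F(s)$. By induction,

$$u_T\le F(T)\le u_0+(u_0+\alpha/\lambda)(e^{\lambda T}-1).\tag{9}$$

On the other hand, Markov's inequality and Lemma 3 with $S=\{\hat x\}$ bound the probability in (7) by $C\kappa^2\epsilon^2u_T/d^2$. So $u_T\ge ad^2/(\kappa\epsilon)^2$. This is at least $2u_0$ once κε is below a universal constant. Since $\alpha/\lambda\le C\sqrt{nd}/\kappa$, (9) implies

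$$e^{\lambda T}-1\ge\frac a{\epsilon^2(\kappa^2+\kappa\sqrt{n/d^3})}.$$

Finally, $1/\lambda\ge a\kappa\sqrt{nd}$, and $\log(1+aX)\ge a\log(1+X)$ for $a\le1$. This proves Theorem 1. □

## 4 Conclusions

On finite sums with θ = 1, one-point feedback permits linear convergence. For a fixed condition number and in the range of Corollary 1, the complexity Φ describes the whole transition from $d^2/\epsilon^2$ to a cost of $\sqrt{nd}$ per halving. We have not determined the complexity for $n<d\Lambda^6$, the joint dependence on $d$ and a growing condition number, or the optimal cost of unlabelled queries when components can tie.

## 5 Appendix

### 5.1 Proofs of Lemmas 1 and 2

We use two standard facts [Vershynin, 2018]. A centered 1-Lipschitz function of a uniform unit vector has sub-Gaussian norm at most $C/\sqrt d$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.

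*Proof of Lemma 1.* Attach to each reply an independent uniform tag from $\{1,\dots,\lceil16M/n\rceil\}$, and regard the tag as part of the label. There are now $n'$ equally likely labels, with $16M\le n'\le n+16M$. Let $s=\lceil\sqrt{n'M}\rceil$, so that $4M\le s\le n'/2$.

Every query is $x+\delta u$ with a fresh uniform $u$. First query until $s$ distinct labels have appeared, and store the first value of each. Then continue querying. When a reply $y$ has a label with a stored value $y_0$, form the term $(d/\delta)(y-y_0)u$ and delete $y_0$. Return the average of the first $M$ terms. The expected number of queries is at most $2s+Mn'/(s-M)\le4s$.

Selection depends only on the labels. Given the labels, the terms are thus independent, and each has the form

$$\frac d\delta\big(f_i(x+\delta u)-f_i(x+\delta u')\big)u$$

with $u,u'$ independent. Its mean is $\nabla\hat f_i(x)$. Its inner product with a unit vector has sub-exponential norm at most $(d/\delta)(CG\delta/\sqrt d)(C/\sqrt d)=CG$. By Bernstein's inequality, the average deviates from its conditional mean by more than $\tau G/2$ in a given direction with probability at most $2e^{-a\tau^2M}$.

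By symmetry, the selected labels form a uniform $M$-subset. Since $\|\nabla\hat f_i\|\le G$, the inequality of [Hoeffding, 1963] for sampling without replacement gives the same bound for the deviation of the conditional mean from $\nabla\hat f(x)$. □

*Proof of Lemma 2.* For a unit vector $w$, the variable $(d/\delta)Y\langle u,w\rangle$ has sub-Gaussian norm at most $C\sqrt d\,V/\delta$. Apply the tail bound for sums of independent sub-Gaussian variables. □

### 5.2 Proof of Theorem 2

**i) Proof of R-I.** Let $x_t^*$ be the minimizer nearest to $x_t$. With probability at least 19/20, (2) holds at every step with $w=x_t-x_t^*$ and $\tau=1/(8\kappa)$. On this event we show by induction that $D=\operatorname{dist}(x_t,\Omega_*)\le r_t$. This holds at $t=0$ because $f-f_*\le2B$ on Ω.

Convexity of $\hat f$ gives

$$\langle\nabla\hat f(x_t),x_t-x_t^*\rangle\ge f(x_t)-f_*-G\delta_t.\tag{10}$$

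Together with the LEB and (2), this yields $\langle\hat g_t,x_t-x_t^*\rangle\ge(G/\kappa)(D-r_t/4)$. Therefore

$$\operatorname{dist}(x_{t+1},\Omega_*)^2\le D^2-\frac{r_tD}{4\kappa^2}+\frac{r_t^2}{8\kappa^2}.$$

The right side is convex in $D$, and is at most $r_{t+1}^2$ at both $D=0$ and $D=r_t$. This completes the induction, and $f(x_K)-f_*\le Gr_K\le\epsilon$.

Suppressing factors polynomial in κ, we have $K=O(\Lambda)$ and $M=O(\bar d)$. Put $m=\sqrt{n\bar d}+\bar d$. Lemma 2 applies with $V=B+G\delta_t\le2B$, so step $t$ has expected cost

$$O\big(\min\{m,\ d\bar dB^2/(Gr_t)^2\}\big).$$

The total is $O(m\Lambda)$. The numbers $Gr_t$ decrease geometrically and exceed ε for $t<K$, so the total is also $O(m\log(1+d\bar dB^2/(m\epsilon^2)))$. If $n\ge d\ge\log\Lambda$, the smaller of these two bounds is $O(\Phi)$. Aborting at ten times the expected cost adds at most 1/10 to the failure probability.

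**ii) Proof of R-II.** Whenever Lemma 1 is used, run it with a radius $\delta\le\delta_K/3$ at a center $\tilde x$ drawn uniformly from the ball of radius $\delta_t/3$ around $x_t$. Since

$$\langle\nabla\hat f(\tilde x),x_t-x_t^*\rangle\ge f(x_t)-f_*-G\delta-2G\|\tilde x-x_t\|,$$

the bound in (10) is preserved.

Let $Z_\delta$ be the set of points within $\delta_0$ of Ω at which two components differ by at most $4G\delta$. For a tie-free sum, its volume tends to zero with δ. So for all small enough δ, every center avoids $Z_\delta$ with probability at least 19/20. In that case, two replies around the same center share an index exactly when they differ by at most $2G\delta$. This supplies all the equality tests. The total failure probability is at most 1/5.

**iii) Proof of R-III.** At each step, first query $x_t$ itself $\lceil n\log(20nK)\rceil$ times. With probability at least 19/20, every component is drawn at every step. Choose $\delta\le\delta_t$ so that $3G\delta$ is smaller than every gap between distinct observed values. The observed value nearest to a reply $f_I(x_t+\delta u)$ is then $f_I(x_t)$. Let $Y$ be the reply minus that value. Lemma 2 with $V=G\delta$ gives precision $M$ from $dM$ queries, and the induction of R-I applies. □

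### 5.3 Proof of Theorem 3

**i) Lower bound.** Put

$$k=\min\{\kappa_\epsilon,\sqrt n\}\ge32,\qquad R=c\epsilon^\theta/2,\qquad G'=Gk/\kappa_\epsilon,\qquad\Delta=16/k.$$

Then $G'R=k\epsilon/2\le B/2$. On $\Omega=[-R,R]^d$, with $x_1$ denoting the first coordinate, take

$$f_i(x)=\frac{G'}2\max\{\sigma_ix_1,\ 2|x_1|-3R\}+\frac B2b_i.$$

The $b_i$ are as in Section 3. The $\sigma_i$ are independent signs with mean $+\Delta$ under one hypothesis and $-\Delta$ under the other. Each $f_i$ is convex and $G$-Lipschitz. On Ω it is affine and bounded by $B$.

By Chebyshev's inequality, the average sign is within $\Delta/2$ of its mean except with probability 1/64. In that case $\Omega_*$ is a face of Ω, and $f(x)-f_*\ge(2\epsilon/R)\operatorname{dist}(x,\Omega_*)$. This implies the LEB, because $\operatorname{dist}(x,\Omega_*)\le2R=c\epsilon^\theta$. The sign of $x_1$ at an ε-optimal point identifies the hypothesis. By Pinsker's inequality, the two transcript laws of a successful algorithm have Kullback–Leibler divergence at least 0.4.

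At a first visit, the reply is a mixture of two translates $q_\pm$ of the density of $Bb_i/2$. Wherever the query lies, the shift between them is at most $3G'R$. By (3), $\int(\sqrt{q_+}-\sqrt{q_-})^2\le C(G'R/B)^2$. Bounding the divergence by the χ² divergence, this visit contributes at most

$$4\Delta^2\int\frac{(q_+-q_-)^2}{q_++q_-}\le8\Delta^2\int(\sqrt{q_+}-\sqrt{q_-})^2\le\frac{C\epsilon^2}{B^2}.$$

At a second visit, reveal $\sigma_i$. This determines $b_i$ and all later replies of the component. Given the past, the log-odds of $\sigma_i$ under the two hypotheses differ by $2\log\frac{1+\Delta}{1-\Delta}\le5\Delta$. The visit therefore contributes at most $(5\Delta)^2/8\le C/k^2$.

The expected number of second visits is at most $T^2/(2n)$. Thus

$$\frac{T\epsilon^2}{B^2}+\frac{T^2}{nk^2}\ge a,$$

which gives $T\ge a\min\{B^2/\epsilon^2,k\sqrt n\}$, as claimed.

**ii) The upper bounds $B^2/\epsilon^2$ and $n$.** Work in the affine hull of Ω. Bandit optimization of $[0,1]$-valued convex losses on a convex body has minimax regret $\widetilde O(d^{5/2}\sqrt T)$ [Lattimore, 2020]. Apply this to the rescaled losses $f_{I_t}$ and average the queries. By Markov's inequality, $\widetilde O(B^2/\epsilon^2)$ queries suffice.

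In fixed dimension, $O(\log(B/\epsilon))$ exact values suffice to minimize a convex function bounded by $B$ to accuracy ε [Protasov, 1996]. An exact value of $f$ costs $O(n\log n)$ labelled queries in expectation, so $\widetilde O(n)$ queries suffice.

**iii) The upper bound $\sqrt n\,\kappa_\epsilon$.** By (ii), we may assume $\kappa_\epsilon\le\sqrt n$. We combine the shrinking domains of [Yu *et al.*, 2018] with accuracy certificates [Nemirovski *et al.*, 2010].

Suppose a point with error at most $2\epsilon'$ is known, where $\epsilon'\ge\epsilon/2$. Let $\mathbb D$ be the intersection of Ω with the ball of radius $R=c(2\epsilon')^\theta$ around it. By the LEB, $\mathbb D$ contains a minimizer $x^*$. Set

$$\delta=\frac{\epsilon'}{3G},\qquad\tau=\min\Big\{1,\frac{\epsilon'}{6GR}\Big\}\ge\frac1{24\kappa_\epsilon}.$$

Run $L=O(d\log(4/\tau))$ steps of the center-of-gravity method on $\mathbb D$. At each center $y_t$, obtain $\hat g_t$ from Lemma 1 and keep the points with $\langle\hat g_t,x-y_t\rangle<0$. Stop early if none remain. Precision $M=\widetilde O(\kappa_\epsilon^2)$ ensures (2) with $w=y_t-x^*$ at every step of every stage, with probability at least 19/20.

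Each cut retains at most a fraction $1-1/e$ of the volume [Grünbaum, 1960]. Hence, for every $x\in\mathbb D$, some point of $(1-\tau/2)x+(\tau/2)\mathbb D$ is removed. That point is within $\tau R$ of $x$, so

$$\min_t\langle\hat g_t,y_t-x\rangle\le2G\tau R\le\epsilon'/3.$$

By the minimax theorem, the algorithm can find convex weights $\omega_t$ with $\sum_t\omega_t\langle\hat g_t,y_t-x\rangle\le\epsilon'/3$ for all $x\in\mathbb D$. Then

$$f\Big(\sum_t\omega_ty_t\Big)-f_*\le G\delta+\sum_t\omega_t\langle\nabla\hat f(y_t),y_t-x^*\rangle\le\frac{\epsilon'}3+\frac{\epsilon'}3+2\tau GR\le\epsilon'.$$

Starting from error $2B$, we need $O(\log(B/\epsilon))$ such stages. Their expected total cost is $\widetilde O(\sqrt n\,\kappa_\epsilon+\kappa_\epsilon^2)=\widetilde O(\sqrt n\,\kappa_\epsilon)$. Aborting at ten times this cost completes the proof. □
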